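# Observation-Driven Neural Network Ensembles Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Kooiker, van Brummelen and Schaumburg (2026) forecast by running many neural network filters with randomly drawn hyperparameters and combining them by recursive least squares. Their theory compares the ensemble with the best linear combination of a fixed pool. We show that, as the pool grows, such an ensemble matches the best of all forecasts. The candidate forecasts span every square-integrable function of the infinite past. This holds for Huber or Student's $t$ updates with as few as two time-varying parameters per candidate. It also holds for Adam updates of all layers when the recursion has an intercept. Recursive least squares with a fixed prior then recovers the conditional mean, almost surely in average squared error, for every stationary and ergodic process with finite variance, after ties in the target are broken at random. No mixing condition is needed, and the number of candidates may grow at any rate relative to the sample size. Counterexamples show that universality fails with squared-error updates of bounded width, with convex combination weights, and for invertible fully trained Tanh networks without an intercept.

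**Keywords:** observation-driven dynamics, forecast combination, universal approximation, universal consistency.

**JEL Classification:** C14, C22, C45, C53.

## 1 Introduction

Under squared loss, the best forecast of an economic variable is its conditional expectation given the observed past. In nonlinear models with latent time variation, this expectation rarely satisfies a finite-dimensional recursion. Score-driven models (Creal et al., 2013; Harvey, 2013) replace it with a simple filter that moves the parameters along the gradient of the latest loss. Such filters often forecast about as well as correctly specified state-space models (Koopman et al., 2016). Their theoretical support is mostly local: an update reduces a local divergence (Blasques et al., 2015), or the filter is efficient in a continuous-record limit (Nelson and Foster, 1994).

Kooiker et al. (2026), henceforth KBS, combine thousands of these filters. Each candidate is an observation-driven neural network (ODNN) with its own hyperparameters, and recursive least squares (RLS) supplies unrestricted combination weights. For a fixed pool of invertible candidates that satisfies a rank condition, they prove that the ensemble is asymptotically as accurate as the best linear combination. Two questions remain. How far is that combination from the conditional expectation? And what happens when, as in their application, the candidates far outnumber the observations?

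This paper answers both questions. Our main result is that the closed linear span of the ODNN forecasts is the whole space of square-integrable functions of the past. In particular, the exact filter of any stationary state-space model is a limit of linear combinations of observation-driven filters, each with two time-varying parameters. For one-step forecasts, the networks need no lagged predictors. We then show that RLS finds the right combination. One algorithm, with no tuning to the process, attains the smallest possible long-run forecast error for all stationary and ergodic data with finite variance.

The result depends on features that KBS adopt for practical reasons. They use the Huber loss for robustness, but its kink is what makes their restricted pool complete. With squared-error updates, every candidate can be uncorrelated with an almost perfectly predictable target. They leave the weights unrestricted because restrictions did not improve their forecasts. We show that convex weights can lose nearly all predictability.

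Three lines of earlier work are close to ours. First, reservoir computers are universal approximators of filters (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018; Hart et al., 2021), and Gonon and Ortega (2020) prove density in $L^p$ for stochastic inputs. These results let the state dimension grow and choose the recursion freely, for example to store lagged inputs. An ODNN has no such freedom, since it must follow the gradient of its own loss, and the same features write to its state and read from it. Second, universal predictors of ergodic series have been built from pattern matching or from experts with ever longer lag windows (Algoet, 1994; Györfi and Ottucsák, 2007; Biau et al., 2010). Morvai and Weiss (2011) reach the minimal second-moment condition with a purpose-built scheme. We obtain the same guarantee for an untruncated regression on gradient filters. Third, combinations of gradient filters are used in signal processing, mainly to match or improve on the best component (Arenas-García et al., 2016). To our knowledge, their span has not been identified before.

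Section 2 defines the candidates and the weights. Section 3 states and discusses the results, and Section 4 concludes. Appendices A to C contain the proofs.

## 2 Model

### 2.1 Forecasting problem

We observe a vector series $\{\xi_t\}_{t\in\mathbb Z}$ whose first entry is the target $\pi_t$. Fix a horizon $h\ge1$ and write

$$
\mathcal D_t=\sigma(\xi_s:s\le t),\qquad \mu_t=\mathbb E[\pi_{t+h}\mid\mathcal D_t],\qquad \varepsilon_t=\pi_{t+h}-\mu_t,\qquad \sigma^2=\mathbb E[\varepsilon_t^2].
$$

No forecast based on $\mathcal D_t$ has mean squared error below $\sigma^2$.

The predictor vector $x_t$ stacks $\xi_t,\dots,\xi_{t-q}$ for a fixed $q\ge h-1$. We pass each entry through a bounded, continuous and strictly increasing function, such as the arctangent. This loses no information and places $x_t$ in a bounded set $\mathcal X$. We need $q\ge h-1$ because the filters below have not yet seen $x_{t-1},\dots,x_{t-h+1}$ in an update at time $t$. For $h=1$ we may take $q=0$.

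### 2.2 Observation-driven neural networks

Each candidate is a feedforward network $f(x;\theta)$ with a linear output layer. Its activation function $\rho$ is bounded and continuous, with a range that contains $(0,1)$. All four activation functions in the grid of KBS qualify.

The derivative of the loss with respect to the forecast error is $\psi_\delta(e)=\delta\psi(e/\delta)$, where $\delta>0$ is a scale. We allow two types of score $\psi$.

- **Huber.** Here $\psi(e)=\max\{-1,\min\{e,1\}\}$, and we set $c=0$.
- **Smooth.** The function $\psi$ has bounded derivatives of all orders and finite limits at $\pm\infty$. It satisfies $e\psi(e)>0$ for $e\neq0$, and $-c\le\psi'\le1$ for some $c\in[0,1]$.

Smooth examples are the pseudo-Huber score $e/\sqrt{1+e^2}$ and the Student's $t$ location score $e/(1+e^2)$ of Harvey and Luati (2014).

**Restricted filter.** The hidden layers are fixed. Let $\bar a(x)\in\mathbb R^{n+1}$ collect the $n$ outputs of the last hidden layer and a constant one. Then $\|\bar a(x)\|_2^2\le V^2:=n\sup\rho^2+1$. Starting from $\theta_0=0$, the output layer and the forecast are

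$$
\theta_t=\gamma\theta_{t-1}+\alpha\,\psi_\delta\big(\pi_t-\theta_{t-1}^\top\bar a(x_{t-h})\big)\,\bar a(x_{t-h}),\qquad f_t=\theta_t^\top\bar a(x_t),\tag{1}
$$

with $\alpha>0$ and $\gamma\in(0,1)$. This is the R-ODNN recursion of KBS. We call it admissible if

$$
\varphi:=\max\{\gamma+c\alpha V^2,\ \alpha V^2-\gamma\}<1 .
$$

For $c=0$ this is their invertibility condition.

**Unrestricted filter.** Here $\rho$ is Tanh or Sigmoid, and all parameters vary over time. Starting from $\theta_0=\bar\theta$,

$$
\theta_t=(1-\gamma)\bar\theta+\gamma\theta_{t-1}+\alpha\,\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon_A},\qquad f_t=f(x_t;\theta_t).\tag{2}
$$

The operations are elementwise, and $\epsilon_A>0$ is fixed. The Adam moments (Kingma and Ba, 2015) are

$$
\hat m_t=\sum_{j=0}^{t-1}p_{t,j}(\beta_1)\,g_{t-j},\qquad \hat v_t=\sum_{j=0}^{t-1}p_{t,j}(\beta_2)\,g_{t-j}^2,\qquad p_{t,j}(\beta)=\frac{(1-\beta)\beta^j}{1-\beta^t},
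$$

where $\beta_1,\beta_2\in[0,1)$ and

$$
g_t=\psi_\delta\big(\pi_t-f(x_{t-h};\theta_{t-1})\big)\,\nabla_\theta f(x_{t-h};\theta_{t-1}).
$$

Equation (2) is the U-ODNN of KBS with a common step size, no $\ell_1$ penalty and an added intercept. The intercept shrinks the weights towards their initial values, as in Kumar et al. (2023).

Let $G$ bound both $\|g_t\|_\infty$ and its Lipschitz constant in the maximum norm, over all data and all $\|\theta_{t-1}-\bar\theta\|_\infty\le1$. We call (2) admissible if

$$
\varphi:=\frac{\alpha G}{1-\gamma}\Big(\frac1{\epsilon_A}+\frac G{\epsilon_A^2}\Big)<1 .
$$

A configuration $\eta$ lists all fixed ingredients of a candidate, including its hidden weights or $\bar\theta$. We use finitely many activation functions and scores. The admissible configurations then form a countable disjoint union of subsets of Euclidean spaces. Lemma A.1 shows that each forecast $f_t(\eta)$ is bounded by a constant and converges to a limit forecast $f_t^{\mathrm s}(\eta)$. We write $B(\eta)$ for the supremum of $|f_t(\eta)|$ over $t$ and the data.

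### 2.3 Hyperparameter weights

We draw $\eta_1,\eta_2,\dots$ independently from a distribution $\Pi$ on the admissible configurations, and independently of the data. The vector $\mathbf f_t$ stacks the first $K$ forecasts. RLS starts from zero weights and the matrix $P_0=I/(\lambda K)$. By Lemma 3.1 of KBS, the published forecast is $\hat\pi_{t+h|t}=\mathbf f_t^\top\hat{\mathbf w}_t$, where

$$
\hat{\mathbf w}_t=\arg\min_{\mathbf w}\ \sum_{s=1}^{t-h}\big(\pi_{s+h}-\mathbf f_s^\top\mathbf w\big)^2+\lambda K\|\mathbf w\|_2^2 .\tag{3}
$$

The factor $K$ keeps the prior variance of the combined forecast bounded as the pool grows.

## 3 Theoretical Properties

We first identify the span of the candidates. We then turn to the estimated ensemble, and finally to three simplifications under which universality is lost.

### 3.1 Completeness of the candidate pool

Let $\mathcal E$ be a set of admissible configurations, and let $\mathcal S$ be the closed linear span of $\{f_t^{\mathrm s}(\eta):\eta\in\mathcal E\}$ in $L^2(\mathcal D_t)$.

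**Assumption 3.1.**

(i) *The series $\{\xi_t\}$ is stationary and ergodic, and $\mathbb E[\pi_t^2]<\infty$.*

(ii) *Almost surely, the values $|\pi_t|$, $t\in\mathbb Z$, are nonzero and distinct.*

**Assumption 3.2.** *Fix an activation function, a score and an integer $n\ge1$. Consider networks with two hidden layers, the second of width $n$. For every width of the first layer and every value of the hidden weights and biases, $\mathcal E$ contains the configurations in (R). Alternatively, for all such networks it contains the configurations in (U).*

(R) *The restricted filter, for every $\gamma$ in a fixed open interval, every $\delta>0$ and every $\alpha$ in a fixed interval $(0,\alpha_0)$.*

(U) *The unrestricted filter with a zero output layer in $\bar\theta$, for one fixed pair $(\delta,\beta_1)$, every $(\gamma,\beta_2)$ in a fixed open rectangle, and a sequence of step sizes that tends to zero.*

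**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, $\mathcal S=L^2(\mathcal D_t)$.*

The proof is in Appendix A. Assumption 3.1 (ii) holds whenever $\pi_t$ has a continuous distribution given the past, and Corollary 3.2 removes it. Assumption 3.2 lets only the first hidden layer grow. Under (R), the number of time-varying parameters stays at $n+1$, which may be two, or nine as in KBS. The ranges of $\gamma$ and $\beta_2$ may be arbitrarily short. We will take $\mathcal E$ to be the support of $\Pi$, so Gaussian draws of the weights and biases provide the required values.

The main difficulty is that a candidate applies the same feature map $a$ at every date, so it cannot address a particular lag. We first show that $\mathcal S$ contains certain polynomials in $a(x_t),a(x_{t-h}),a(x_{t-h-1}),\dots$. Because the update is nonlinear, some monomials contain every lag with a different exponent, and these exponents can serve as labels for the lags. An expansion in $\gamma$ or $\beta_2$ then puts the labels in chronological order.

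For smooth scores and for Adam, the polynomials arise as derivatives with respect to hyperparameters, a device that Leshno et al. (1993) use for static networks. The Huber score is piecewise linear, so Taylor expansion does not reveal its nonlinearity. There we combine candidates with weights that oscillate rapidly in $\delta$, which isolates the kink.

**Corollary 3.1.** *Let Assumption 3.1 hold, and let the support of $\Pi$ satisfy Assumption 3.2. For almost every sequence of draws and every square-integrable function $Z$ of the data and any latent variables,*

$$
\min_{\mathbf w\in\mathbb R^K}\ \mathbb E\Big[\Big(\mathbb E[Z\mid\mathcal D_t]-\sum_{k=1}^Kw_kf_t^{\mathrm s}(\eta_k)\Big)^2\Big]\to0\qquad\text{as }K\to\infty,
$$

*where the expectation holds the draws fixed.*

With $Z=\pi_{t+h}$, the benchmark risk in Corollary 3.2 of KBS decreases to $\sigma^2$. With $Z$ a latent state, the ensemble reproduces the exact filter of a parameter-driven model, although no candidate uses that model.

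### 3.2 Universal consistency of the ensemble

For sample size $T$, we run RLS over $t=1,\dots,T$ with $K=K_T$ candidates and penalty $\lambda=\lambda_T$. Both sequences are deterministic.

**Theorem 3.2.** *Let Assumption 3.1 hold, let the support of $\Pi$ satisfy Assumption 3.2, and let $\int B^2\,d\Pi<\infty$. Suppose that $K_T\to\infty$, $\inf_T\lambda_T>0$ and $\lambda_T/T\to0$.*

(i) *Almost surely,*

$$
\frac1T\sum_{t=1}^T\big(\hat\pi_{t+h|t}-\mu_t\big)^2\to0,\qquad \frac1T\sum_{t=1}^T\big(\pi_{t+h}-\hat\pi_{t+h|t}\big)^2\to\sigma^2 .\tag{4}
$$

(ii) *If $\lambda_T\to\infty$, then (4) still holds when up to $K_T$ further candidates join the pool. Their forecasts need only be bounded by a common constant and be functions of $\mathcal D_t$ and of randomization independent of the data.*

The proof is in Appendix B. The choice $\lambda_T=1$ works for every process, and $K_T$ may grow as slowly or as quickly as one likes. There is no rank condition, and neither the target nor the combined forecast is truncated. The moment condition on $B$ can always be arranged, since reweighting $\Pi$ by $1/(1+B^2)$ preserves its support. Part (ii) allows the original U-ODNN candidates of KBS into the pool, once trimmed at fixed bounds, whether or not they are invertible.

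Ties in the target can be broken by adding noise. Let $\tilde\pi_t=\pi_t+\zeta_t$, where the $\zeta_t$ are i.i.d., independent of everything else, and uniform on a symmetric interval of any positive length.

**Corollary 3.2.** *Apply the method to the series $(\tilde\pi_t,\xi_t)$ with target $\tilde\pi_t$. Then Theorem 3.2 holds for the original $\pi_{t+h}$, $\mu_t$ and $\sigma^2$ without Assumption 3.1 (ii).*

A single ensemble therefore learns the conditional mean of every stationary and ergodic process with finite variance. The time average in (4) cannot be dropped, because no method converges pointwise for all such processes (Bailey, 1976).

### 3.3 Limits of simpler ensembles

One might suspect that Theorem 3.1 only reflects the approximation power of the hidden layers. The next result shows that it does not, since the hidden weights are arbitrary in all three parts.

**Proposition 3.1.** *Let $h=1$, $q=0$ and $\epsilon\in(0,1)$.*

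(i) *For every $n$, there is a process that satisfies Assumption 3.1, has $\sigma^2\le\epsilon\,\mathbb E[\pi_t^2]$, and has the following property. Every restricted filter with $\psi(e)=e$, $\alpha V^2<1+\gamma$ and last-layer width at most $n$ satisfies $\mathbb E[f_t^{\mathrm s}\pi_{t+1}]=0$.*

(ii) *There is a process that satisfies Assumption 3.1, has $\mathbb E[\mu_t^2]=1$ and $\sigma^2=\epsilon$, and has the following property. Every convex combination $\bar f_t$ of limit forecasts of admissible restricted filters with $\alpha V^2\le\gamma$, of any widths, satisfies $\mathbb E[(\mu_t-\bar f_t)^2]\ge1-\epsilon$.*

(iii) *Remove the intercept from (2) and let $\rho$ be Tanh. Suppose that, for every initial value, the forecasts converge almost surely to the same time-invariant function of the data. Then this limit depends only on $\{\pi_s\}_{s\le t}$.*

The proof is in Appendix C. In part (i), the target is almost perfectly predictable, yet the best linear combination of all candidates is zero. Changing the score to Huber makes the same architectures complete. Part (ii) covers equal weights, inverse-error weights and the selection of one best configuration. Its step size condition holds for every Tanh and Sigmoid R-ODNN in the grid of KBS. Part (iii) explains the intercept in (2): without it, an invertible Tanh candidate eventually ignores all series other than the target.

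## 4 Conclusion

Weighting hyperparameter configurations does more than approximate the best configuration. Linear combinations of simple gradient filters approximate every square-integrable function of the past, and RLS learns the optimal forecast under stationarity, ergodicity and a finite variance.

The results are asymptotic. We give no convergence rate, and the approximating weights can be large. Our pools are also richer than the finite grid of KBS. They use random hidden layers with a first layer of unbounded width, and step sizes that are small relative to $1-\gamma$. We do not determine whether a pool that consists only of non-invertible U-ODNNs without an intercept is universal.

## References

Algoet, P. (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40(3):609–633.

Amitsur, S. A. and Levitzki, J. (1950). Minimal identities for algebras. *Proceedings of the American Mathematical Society*, 1:449–463.

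Arenas-García, J., Azpicueta-Ruiz, L. A., Silva, M. T. M., Nascimento, V. H., and Sayed, A. H. (2016). Combinations of adaptive filters: Performance and convergence properties. *IEEE Signal Processing Magazine*, 33(1):120–140.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246.

Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford University.

Biau, G., Bleakley, K., Györfi, L., and Ottucsák, G. (2010). Nonparametric sequential prediction of time series. *Journal of Nonparametric Statistics*, 22(3):297–317.

Blasques, F., Koopman, S. J., and Lucas, A. (2015). Information-theoretic optimality of observation-driven time series models for continuous responses. *Biometrika*, 102(2):325–343.

Boyd, S. and Chua, L. O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161.

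Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2):230–261.

Cirone, N. M., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. (2024). Theoretical foundations of deep selective state-space models. In *Advances in Neural Information Processing Systems*, volume 37.

Creal, D., Koopman, S. J., and Lucas, A. (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics*, 28(5):777–795.

Gonon, L. and Ortega, J.-P. (2020). Reservoir computing universality with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems*, 31(1):100–112.

Grigoryeva, L. and Ortega, J.-P. (2018). Echo state networks are universal. *Neural Networks*, 108:495–508.

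Györfi, L. and Ottucsák, G. (2007). Sequential prediction of unbounded stationary time series. *IEEE Transactions on Information Theory*, 53(5):1866–1872.

Hart, A. G., Hook, J. L., and Dawes, J. H. P. (2021). Echo state networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. *Physica D*, 421:132882.

Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Harvey, A. C. and Luati, A. (2014). Filtering with heavy tails. *Journal of the American Statistical Association*, 109(507):1112–1122.

Hassibi, B., Sayed, A. H., and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2):267–280.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2):251–257.

Kingma, D. P. and Ba, J. (2015). Adam: A method for stochastic optimization. In *International Conference on Learning Representations*.

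Kooiker, S., van Brummelen, J., and Schaumburg, J. (2026). Predicting inflation using observation-driven neural network ensembles. Tinbergen Institute Discussion Paper TI 2026-097/III.

Koopman, S. J., Lucas, A., and Scharth, M. (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. *Review of Economics and Statistics*, 98(1):97–110.

Kumar, S., Marklund, H., and Van Roy, B. (2023). Maintaining plasticity in continual learning via regenerative regularization. arXiv:2308.11958.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867.

Morvai, G. and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Annals of Probability*, 39(3):1137–1160.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica*, 62(1):1–41.

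Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression. *Theoretical Computer Science*, 473:157–178.

## A Completeness of the candidate pool

Appendix A.1 collects regularity properties of the filters. Appendix A.2 develops tools for producing new elements of $\mathcal S$. Appendices A.3 and A.4 find the required polynomials for the two filters, and Appendix A.5 completes the proof.

### A.1 Regularity of the filters

**Lemma A.1.** *For every admissible $\eta$, there is a time-invariant measurable function $f_t^{\mathrm s}(\eta)$ of the data up to time $t$ such that $f_t(\eta)-f_t^{\mathrm s}(\eta)\to0$ uniformly in the data. Both forecasts are bounded by a constant. Both are continuous in $\eta$, uniformly in $t$ and the data.*

*Proof. Part 1: the restricted filter.* Write (1) as $\theta_t=\Phi_t(\theta_{t-1})$. As in Lemma A.3 of KBS,

$$
\Phi_t(\theta)-\Phi_t(\theta')=(\gamma I-\alpha\zeta\,\bar a\bar a^\top)(\theta-\theta')
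$$

for a secant slope $\zeta\in[-c,1]$ of $\psi$. Hence $\Phi_t$ contracts by the factor $\varphi$. It also preserves the ball of radius $\alpha V\delta\sup|\psi|/(1-\gamma)$. The backward iterates therefore converge uniformly to a bounded solution $\theta^{\mathrm s}_t$, and $\theta_t-\theta_t^{\mathrm s}=O(\varphi^t)$.

If $\tilde\theta_t$ is the corresponding path for other maps $\tilde\Phi_t$, then

$$
\|\theta_t-\tilde\theta_t\|_2\le\sum_{j\ge0}\varphi^j\,\big\|(\Phi_{t-j}-\tilde\Phi_{t-j})(\tilde\theta_{t-j-1})\big\|_2 .\tag{5}
$$

This holds for the limit paths, and for the initialized paths with the sum cut off at $j=t-1$. Since $\mathcal X$ is bounded, $\bar a$ is continuous in the hidden weights uniformly in $x$. Since $\psi$ has limits at $\pm\infty$, $\psi_\delta(e)$ is continuous in $\delta$ uniformly in $e$. Continuity in $\eta$ now follows from (5).

*Part 2: the unrestricted filter.* Put $\vartheta_t=\theta_t-\bar\theta$ and $\Psi_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon_A)$. The path is a fixed point of the map

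$$
(\mathcal T\vartheta)_t=\alpha\sum_{i=0}^{t-1}\gamma^i\,\Psi_{t-i}(\vartheta).
$$

Consider sequences in the unit ball of the supremum norm. Each coordinate of $\hat m_t$ is an average of gradients, and each coordinate of $\sqrt{\hat v_t}$ is a weighted Euclidean norm of gradients. Both are thus bounded by $G$ and are $G$-Lipschitz in $\vartheta$. It follows that $\Psi_t$ is bounded by $G/\epsilon_A$ and has Lipschitz constant at most $G(1/\epsilon_A+G/\epsilon_A^2)$. So $\mathcal T$ preserves the unit ball and contracts by $\varphi$.

The same is true of the two-sided map $\mathcal T^{\mathrm s}$, which has infinite sums and weights $p_{\infty,j}(\beta)=(1-\beta)\beta^j$. Its fixed point $\vartheta^{\mathrm s}$ is the limit of its iterates from zero, and is therefore causal, measurable and time-invariant.

Let $\Delta_t\le2$ be the supremum of $\|\vartheta_t-\vartheta_t^{\mathrm s}\|_\infty$ over the data. Since $p_{t,\cdot}\to p_{\infty,\cdot}$ in $\ell^1$, the same estimates give $\limsup\Delta_t\le\varphi\limsup\Delta_t$. Hence $\Delta_t\to0$. Finally, both maps are continuous in $\eta$ uniformly on the unit ball and in the data, so their fixed points are continuous in $\eta$. □

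### A.2 Operations that preserve the span

Fix $t$ and index the data backwards:

$$
u_0=x_t,\qquad u_j=x_{t-h-j+1},\qquad y_j=\pi_{t-j+1},\qquad j\ge1 .
$$

Thus $(u_j,y_j)$ is the $j$-th most recent realized pair. Let $\pi(x)$ be the current target value encoded in $x$. Then

$$
\pi(u_0)=y_1,\qquad \pi(u_j)=y_{j+h}\quad(j\ge1).\tag{6}
$$

By Assumption 3.1 (ii), the $u_j$ are almost surely distinct. Since $q\ge h-1$, the fields $\mathcal G_L=\sigma(u_0,\dots,u_L)$ increase to $\mathcal D_t$, and $y_1,\dots,y_L$ are $\mathcal G_L$-measurable.

We call any measurable $a:\mathcal X\to[0,1]$ a *feature*. We repeatedly use that $\mathcal S$ is closed under bounded almost sure limits.

**Lemma A.2.** *For every feature $a$, there are second-layer units $a_r$ such that, almost surely, $a_r(u_j)\to a(u_j)$ for all $j$.*

*Proof.* Approximate $a$ uniformly by a simple function with values in $(0,1)$. Such a function equals $\rho\circ w$ for a simple function $w$. By Hornik (1991, Theorem 1), networks with one hidden layer and a bounded nonconstant activation are dense in $L^2(\nu)$ for every finite measure $\nu$. Apply this to $w$ and the law of $x_t$. Continuity of $\rho$ gives second-layer units that converge to $a(x_t)$ in probability. Pass to an almost surely convergent subsequence and use stationarity. □

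**Lemma A.3.** *Suppose that $\sum_ir^i\|X_i\|_{L^2}<\infty$ for $0<r<r_0$, and that $\sum_ir^iX_i\in\mathcal S$ for all $r$ in an open subinterval of $(0,r_0)$. Then every $X_i$ is in $\mathcal S$.*

*Proof.* If $Z\perp\mathcal S$, the power series $\sum_ir^i\,\mathbb E[ZX_i]$ vanishes on an interval. Its coefficients are therefore zero. □

A *polynomial of degree $k$* is an expression

$$
X(a)=\sum_{p\in\mathbb N_0^k}C_p\,a(u_{p_1})\cdots a(u_{p_k}),
$$

where the random coefficients do not depend on $a$, and $\sum_p|C_p|$ is bounded by a constant. The next lemma turns exponents into labels.

**Lemma A.4.** *Let $X(a)\in\mathcal S$ for every feature $a$. Let $k_0,\dots,k_L$ be distinct positive integers with sum $k$. For distinct indices $l=(l_0,\dots,l_L)$, let $C(l)$ be the total coefficient of $\prod_ia(u_{l_i})^{k_i}$ in $X(a)$. Then, for every bounded measurable $\chi$,*

$$
\sum_lC(l)\,\chi(u_{l_0},\dots,u_{l_L})\in\mathcal S .
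$$

*Proof.* For bounded measurable $H$ on $\mathcal X^k$, let $H^{\mathrm{sym}}$ be its average over all permutations of the arguments, and put

$$
X[H]=\sum_pC_p\,H^{\mathrm{sym}}(u_{p_1},\dots,u_{p_k}).
$$

For features $a_1,\dots,a_k$, the polarization identity reads

$$
X[a_1\otimes\cdots\otimes a_k]=\frac{k^k}{k!}\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\,X\Big(\frac1k\sum_{i\in I}a_i\Big).\tag{7}
$$

The right-hand side is in $\mathcal S$. The functions $H$ with $X[H]\in\mathcal S$ therefore form a vector space that contains the indicators of all measurable rectangles. This space is closed under bounded pointwise limits. By the monotone class theorem, it contains every bounded measurable $H$.

Now define $H$ as follows. If its arguments consist of distinct points $z_0,\dots,z_L$ that occur $k_0,\dots,k_L$ times, set $H=\chi(z_0,\dots,z_L)$. Otherwise set $H=0$. This is well defined because the $k_i$ are distinct, and it is symmetric and measurable. Since the $u_j$ are distinct, $X[H]$ is the sum in the lemma. □

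### A.3 Polynomials from the unrestricted filter

**Lemma A.5.** *Under (U), for every $N\ge1$, every permitted $\beta_2$ and every feature $a$,*

$$
a(u_0)\Big(\sum_{j\ge1}\beta_1^{j-1}\psi_\delta(y_j)\,a(u_j)\Big)\Big(\sum_{l\ge1}\beta_2^{l-1}\psi_\delta(y_l)^2a(u_l)^2\Big)^N\in\mathcal S .\tag{8}
$$

*Proof.* Define

$$
m_i(a)=(1-\beta_1)\sum_{j>i}\beta_1^{j-i-1}\psi_\delta(y_j)a(u_j),\qquad v_i(a)=(1-\beta_2)\sum_{l>i}\beta_2^{l-i-1}\psi_\delta(y_l)^2a(u_l)^2,
$$

and

$$
Q(a)=a(u_0)\sum_{i\ge0}\gamma^i\,\frac{m_i(a)}{\sqrt{v_i(a)}+\epsilon_A}.
$$

*Step 1: the first-order effect of the step size.* Choose $\bar\theta$ so that all $n$ second-layer units compute the same function $a$. The output layer of $\bar\theta$ is zero. Hence $f(\cdot\,;\bar\theta)=0$, and the derivatives with respect to the hidden parameters vanish at $\bar\theta$.

From the proof of Lemma A.1, $\vartheta^{\mathrm s}=O(\alpha)$, and therefore $\vartheta^{\mathrm s}=\mathcal T^{\mathrm s}0+O(\alpha^2)$ uniformly in the data. A Taylor expansion of the network gives

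$$
f_t^{\mathrm s}/\alpha=nQ(a)+Q(1)+O(\alpha).
$$

So $nQ(a)+Q(1)\in\mathcal S$. By Lemma A.2 and dominated convergence, this holds for every feature $a$. Subtracting the case $a=0$ gives $Q(a)\in\mathcal S$.

*Step 2: expansion of the scaling.* Lemma A.3, applied in $\gamma$, shows that the term $i=0$ of $Q(a)$ is in $\mathcal S$. Replace $a$ by $\tau a$. For small $\tau>0$, this term is

$$
\frac{\tau^2a(u_0)m_0(a)}{\tau\sqrt{v_0(a)}+\epsilon_A}=\sum_{r\ge0}\frac{(-1)^r\tau^{r+2}}{\epsilon_A^{r+1}}\,a(u_0)\,m_0(a)\,v_0(a)^{r/2}.
$$

The series converges uniformly because $\psi$ is bounded. By Lemma A.3, the coefficient with $r=2N$ is in $\mathcal S$. It is a nonzero multiple of (8). □

### A.4 Polynomials from the restricted filter

**Lemma A.6.** *Under (R), for every $N\ge2$, every permitted $\gamma$ and every feature $a$,*

$$
\sum_{j\ge1}\gamma^{j-1}c_j\,a(u_0)\,a(u_j)^{N+1}\Big(\sum_{l>j}\gamma^{l-j-1}b_l\,a(u_l)\Big)^N+R(a)\in\mathcal S .\tag{9}
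$$

*Here $R$ is a polynomial of degree $2N+2$ in whose monomials no index occurs more than $N$ times. The coefficients are as follows.*

(i) *For a smooth score, $c_j=\psi_\delta^{(N)}(y_j)$ and $b_l=\psi_\delta(y_l)$, for any $\delta>0$.*

(ii) *For the Huber score, $c_1=\operatorname{sign}(y_1)^{N+1}|y_1|^Ne^{-|y_1|}$, $c_j=0$ for $j\ge2$, $b_l=\psi(y_l/|y_1|)$ and $R=0$.*

Both parts start from the same representation. Let all $n$ units of the last layer compute $a$. By Lemma A.2 and (5), the limit forecast of the resulting filter is in $\mathcal S$ for every feature $a$. Put

$$
\kappa_{jl}=1+n\,a(u_j)a(u_l),\qquad (\mathcal Ar)_j=\sum_{l>j}\gamma^{l-j-1}\kappa_{jl}\,r_l .
$$

In the supremum norm, $\|\mathcal A\|\le C_0:=(n+1)/(1-\gamma)$. Let $F_j=\bar a(u_j)^\top\theta^{\mathrm s}_{t-j}$. Unfolding (1) gives

$$
F=\alpha\mathcal Ar,\qquad r_j=\psi_\delta(y_j-F_j),\qquad f_t^{\mathrm s}=F_0\in\mathcal S .\tag{10}
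$$

*Proof of part (i).* Regard (10) as an equation for $F$ in the Banach space of bounded measurable functions of the data and $j$. The map $F\mapsto r$ is infinitely differentiable on this space, because all derivatives of $\psi$ are bounded. For small $\alpha$ the solution is unique, and by the implicit function theorem it is smooth in $\alpha$ near zero.

Let $F_j^{[i]}$ be the Taylor coefficient of $\alpha^i$. The coefficient $F_0^{[i]}$ is a uniform limit of finite differences at positive values of $\alpha$, so it is in $\mathcal S$. Matching powers in (10) gives

$$
F_j^{[1]}=\sum_{l>j}\gamma^{l-j-1}\kappa_{jl}\,\psi_\delta(y_l),
$$

and, for $N\ge1$,

$$
F_i^{[N+1]}=\sum_{j>i}\gamma^{j-i-1}\kappa_{ij}\sum_{s=1}^N\frac{(-1)^s}{s!}\,\psi_\delta^{(s)}(y_j)\sum_{\substack{i_1+\dots+i_s=N\\ i_1,\dots,i_s\ge1}}F_j^{[i_1]}\cdots F_j^{[i_s]} .\tag{11}
$$

By induction, $F_j^{[i]}$ is an absolutely convergent sum of products of $i$ factors $\kappa$. Each factor has two different indices, both at least $j$, and exactly one factor carries the index $j$.

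Take $i=0$ in (11). In a term with given $j$ and $s$, the index $0$ occurs in one factor and $j$ occurs in $s+1$ factors. Any other index is absent from $\kappa_{0j}$, so it occurs in at most $N$ factors. An index can thus occur $N+1$ times only if $s=N$. The terms with $s=N$ add up to

$$
\frac{(-1)^N}{N!}\sum_{j\ge1}\gamma^{j-1}\kappa_{0j}\,\psi_\delta^{(N)}(y_j)\big(F_j^{[1]}\big)^N .
$$

Finally, replace $a$ by $\tau a$ with $\tau\in[0,1]$. Then $F_0^{[N+1]}$ is a polynomial in $\tau$, and its coefficient of $\tau^{2N+2}$ is in $\mathcal S$. This coefficient arises by replacing each $\kappa_{jl}$ with $n\,a(u_j)a(u_l)$. Up to a nonzero constant, it has the form (9). □

*Proof of part (ii).* We allow complex linear combinations, so $\mathcal S$ here denotes the complexified span. Constants may depend on $\gamma$, $n$ and $N$, but not on $a$, $j$ or the data. Write $s_j=\operatorname{sign}(y_j)$, and let $\alpha<\alpha_0$ satisfy $\alpha C_0\le1/4$.

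*Step 1: dependence on the threshold.* We have $|r_j(\delta)|\le\delta$ and $|F_j(\delta)|\le\alpha C_0\delta$. The Huber score $\psi_\delta(e)$ is 1-Lipschitz in each of $\delta$ and $e$. By (10), $r_j$ is therefore $\frac43$-Lipschitz in $\delta$, and $F_j$ is $\frac13$-Lipschitz.

It follows that $\delta-|y_j-F_j(\delta)|$ increases strictly from $-|y_j|$ to infinity. Let $\delta_j$ be its unique zero. On $(0,\delta_j]$ the error $y_j-F_j(\delta)$ does not vanish, so it has sign $s_j$. Hence $r_j=s_j\delta$ for $\delta\le\delta_j$, and $r_j=y_j-F_j$ for $\delta\ge\delta_j$. For almost every $\delta$,

$$
r_j'=s_j\mathbf 1\{\delta<\delta_j\}-\alpha\,\mathbf 1\{\delta>\delta_j\}\,(\mathcal Ar')_j .
$$

Give a function on $(0,\infty)$ the norm $\|\cdot\|_{BV}$ equal to its supremum norm plus its total variation, and give a sequence of functions the supremum of these norms. Each indicator has norm two, multiplication by it has operator norm at most two, and $\mathcal A$ has operator norm at most $C_0$. Solving the last display by its Neumann series gives a version of $r'$ with

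$$
\sup_j\big\|r_j'-s_j\mathbf 1\{\cdot<\delta_j\}\big\|_{BV}\le8\alpha C_0 .\tag{12}
$$

*Step 2: oscillating weights.* Let $z=\mathrm i\omega-1$ with $\omega\ge1$. Integration by parts shows that $|z\int_0^\infty e^{z\delta}w(\delta)\,d\delta|\le\|w\|_{BV}$ for every function $w$ of bounded variation. Using $r_j(0)=0$ and (12), we obtain

$$
-\frac{z^2}\alpha\int_0^\infty e^{z\delta}F_0(\delta)\,d\delta
=\sum_{j\ge1}\gamma^{j-1}\kappa_{0j}\;z\int_0^\infty e^{z\delta}r_j'(\delta)\,d\delta
=\sum_{j\ge1}\gamma^{j-1}\kappa_{0j}\,s_j\big(e^{z\delta_j}-1\big)+O(\alpha),\tag{13}
$$

uniformly in $\omega$. The left-hand side is a uniform limit of Riemann sums, so it is in $\mathcal S$.

*Step 3: the location of the kink.* From $\delta_j=|y_j|-s_jF_j(\delta_j)$ we get $\frac45|y_j|\le\delta_j\le\frac43|y_j|$ and $\delta_j-|y_j|=O(\alpha|y_j|)$. The Lipschitz property of the score then gives $r_l(\delta_j)=\psi_{|y_j|}(y_l)+O(\alpha|y_j|)$. Therefore

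$$
\delta_j=|y_j|-\alpha s_jU_j+O(\alpha^2|y_j|),\qquad U_j:=\sum_{l>j}\gamma^{l-j-1}\kappa_{jl}\,\psi_{|y_j|}(y_l),
$$

where $|U_j|\le C_0|y_j|$.

Set $\alpha=M/\omega$ with $M\in(0,1]$ and $\omega$ large. Then $z\delta_j$ differs from $z|y_j|-\mathrm iMs_jU_j$ by $O(\alpha|y_j|)$. Both have real part at most $-\frac45|y_j|$, so their exponentials differ by $O(\alpha)$. By (13), the variable

$$
\sum_{j\ge1}\gamma^{j-1}\kappa_{0j}\,s_j\big(e^{z|y_j|}e^{-\mathrm iMs_jU_j}-1\big)\tag{14}
$$

is within $L^2$ distance $C/\omega$ of $\mathcal S$.

*Step 4: a polynomial close to the span.* Take the $N$-th difference of (14) over $M=\iota,2\iota,\dots,(N+1)\iota$ for a small $\iota>0$, and divide by $\iota^N$. Since $e^{-|y_j|}|U_j|^{N+1}$ is bounded, the result equals

$$
(-\mathrm i)^N\sum_{j\ge1}\gamma^{j-1}\kappa_{0j}\,s_j^{N+1}e^{z|y_j|}\,U_j^N+O(\iota).
$$

The displayed sum is thus within $C\iota+C\iota^{-N}/\omega$ of $\mathcal S$. As $\iota$ is arbitrary, its distance to $\mathcal S$ tends to zero as $\omega\to\infty$, uniformly in $a$.

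Replace $a$ by $\tau a$. The sum becomes a polynomial of degree at most $N+1$ in $\tau^2$. Its coefficient of $\tau^{2N+2}$ is a fixed linear combination of its values at $N+2$ points of $[0,1]$. This coefficient is $n^{N+1}X_\omega(a)$, where

$$
X_\omega(a)=\sum_{j\ge1}\gamma^{j-1}s_j^{N+1}e^{(\mathrm i\omega-1)|y_j|}\,a(u_0)\,a(u_j)^{N+1}\Big(\sum_{l>j}\gamma^{l-j-1}\psi_{|y_j|}(y_l)\,a(u_l)\Big)^N .
$$

Hence the distance from $X_\omega(a)$ to $\mathcal S$ also tends to zero uniformly in $a$.

*Step 5: removing the oscillation.* By (7) and multilinearity, the same uniform convergence holds for $X_\omega[a_1\otimes\cdots\otimes a_{2N+2}]$, over all complex measurable $a_i$ with $|a_i|\le1$. Uniformity allows these functions to depend on $\omega$. We choose

$$
a_1(x)=a(x)\,e^{-\mathrm i\omega|\pi(x)|},\qquad a_2=\dots=a_{2N+2}=a .
$$

A monomial in the $j$-th summand now depends on $\omega$ through the mean of $e^{\mathrm i\omega(|y_j|-|\pi(u_p)|)}$ over its $2N+2$ indices $p$. Each of these indices satisfies $p=0$ or $p\ge j$. By (6) and Assumption 3.1 (ii), $|y_j|=|\pi(u_p)|$ holds only for $j=1$ and $p=0$.

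Average over $\omega\in[\Omega,2\Omega]$ and let $\Omega\to\infty$. The distance from the average to $\mathcal S$ tends to zero. By dominated convergence, the average tends boundedly and almost surely to

$$
\frac{s_1^{N+1}e^{-|y_1|}}{2N+2}\,a(u_0)\,a(u_1)^{N+1}\Big(\sum_{l\ge2}\gamma^{l-2}\psi_{|y_1|}(y_l)\,a(u_l)\Big)^N .
$$

This real variable is therefore in $\mathcal S$. It equals (9) divided by $2N+2$. □

### A.5 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* Fix $L\ge2$. We construct a countable family of bounded $\mathcal G_L$-measurable variables $W$, almost surely not all zero, such that

$$
W\,\chi(u_0,\dots,u_L)\in\mathcal S\qquad\text{for every bounded measurable }\chi .\tag{15}
$$

*Step 1: case (R).* Choose integers $k_2>\dots>k_L\ge2$, and put $N=k_2+\dots+k_L$, $k_1=N+1$ and $k_0=1$. Apply Lemma A.4 to (9). The remainder $R$ contributes nothing, because none of its indices occurs $N+1$ times. In the main term, the exponent $k_0$ must belong to the index $0$, and $k_1$ must belong to $j$. After division by a multinomial coefficient, we find that

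$$
\sum_{j\ge1}\ \sum_{\substack{l_2,\dots,l_L>j\\ \text{distinct}}}\gamma^{\,j-1+\sum_{i=2}^Lk_i(l_i-j-1)}\;c_j\prod_{i=2}^Lb_{l_i}^{k_i}\;\chi(u_0,u_j,u_{l_2},\dots,u_{l_L})\in\mathcal S .
$$

This is a power series in $\gamma$. The variables $c_j$ and $b_l$ are uniformly bounded, so its coefficients grow at most polynomially. Since $k_2>\dots>k_L$, the smallest exponent is attained only at $j=1$ and $l_i=i$. Lemma A.3 gives (15) with

$$
W=c_1\prod_{i=2}^Lb_i^{k_i}.
$$

For the Huber score, $W\ne0$ almost surely. For a smooth score, we use one $W$ for each rational $\delta>0$, and every $b_i$ is almost surely nonzero. The derivative $\psi^{(N)}$ cannot vanish on a whole half-line $(0,\infty)$ or $(-\infty,0)$. Otherwise $\psi$ would be a bounded polynomial there, and hence equal to $\psi(0)=0$. So for every $y_1\neq0$, some rational $\delta$ gives $c_1\neq0$.

*Step 2: case (U).* Choose integers $\nu_1>\dots>\nu_L\ge1$ with sum $N$. Put $k_0=1$, $k_1=2\nu_1+1$ and $k_i=2\nu_i$ for $i\ge2$. Apply Lemma A.4 to (8). The index $0$ has exponent one, and the only other index with an odd exponent is $j$. Hence

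$$
\sum_{\substack{l_1,\dots,l_L\ge1\\ \text{distinct}}}\beta_1^{\,l_1-1}\,\beta_2^{\,\sum_{i=1}^L\nu_i(l_i-1)}\prod_{i=1}^L\psi_\delta(y_{l_i})^{k_i}\;\chi(u_0,u_{l_1},\dots,u_{l_L})\in\mathcal S ,
$$

with the convention $0^0=1$. The smallest power of $\beta_2$ is attained only at $l_i=i$. Lemma A.3 gives (15) with $W=\prod_{i=1}^L\psi_\delta(y_i)^{k_i}$, which is almost surely nonzero.

*Step 3: conclusion.* Let $Z\in L^2(\mathcal D_t)$ be orthogonal to $\mathcal S$. By (15), $W\,\mathbb E[Z\mid\mathcal G_L]=0$ almost surely for each $W$ in the family. Hence $\mathbb E[Z\mid\mathcal G_L]=0$ for every $L\ge2$. Martingale convergence gives $Z=0$. □

*Proof of Corollary 3.1.* The configuration space is separable, so the draws are almost surely dense in the support of $\Pi$. By Lemma A.1, their limit forecasts have the same closed span as those of the support. By Theorem 3.1, this span contains $\mathbb E[Z\mid\mathcal D_t]$. □

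## B Universal consistency of the ensemble

### B.1 Proof of Theorem 3.2

*Proof.* We suppress the dependence on $T$. All statements hold almost surely, and auxiliary tolerances run through rational values. Put

$$
\phi_t=\mathbf f_t/\sqrt{\lambda K},\qquad A_t=I+\sum_{s=1}^t\phi_s\phi_s^\top,\qquad \mathbf b_t=A_t^{-1}\sum_{s=1}^t\phi_s\pi_{s+h},
$$

and

$$
d_t=\phi_t^\top A_{t-1}^{-1}\phi_t,\qquad e_t=\pi_{t+h}-\phi_t^\top\mathbf b_{t-1}.
$$

We set $\mathbf b_t$, $d_t$ and $e_t$ to zero for $t\le0$. The law of large numbers for $B(\eta_k)^2$ gives a finite $D$ with $d_t\le\|\phi_t\|_2^2\le D$ for all $t$ and $T$.

We use the identity of Zhdanov and Kalnishkan (2013, Theorem 1), which is implicit in Azoury and Warmuth (2001). For every data sequence,

$$
\sum_{t=1}^T\frac{e_t^2}{1+d_t}=\min_{\mathbf w}\Big\{\sum_{t=1}^T(\pi_{t+h}-\mathbf f_t^\top\mathbf w)^2+\lambda K\|\mathbf w\|_2^2\Big\}.\tag{16}
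$$

The plan is to bound (16) above by $T\sigma^2+o(T)$, and to show that the noise at dates with small $d_t$ already uses up this bound.

*Step 1: the upper bound.* Fix $\epsilon>0$. By Theorem 3.1, there are $\eta^1,\dots,\eta^J$ in the support of $\Pi$ and constants $c_j$ such that $\mu_t^\epsilon=\sum_jc_jf_t^{\mathrm s}(\eta^j)$ is within $\epsilon$ of $\mu_t$ in $L^2$. By Lemma A.1, each $\eta^j$ has a neighbourhood $O_j$ on which

$$
|f_t(\eta)-f_t(\eta^j)|\le\frac{\epsilon}{1+\sum_i|c_i|}\qquad\text{for all }t\text{ and all data}.
$$

The fraction of candidates in $O_j$ tends to $\Pi(O_j)>0$. Spread $c_j$ equally over these candidates, and sum over $j$ to obtain $\mathbf w$. Then $K\|\mathbf w\|_2^2=O(1)$, so the penalty is $o(T)$. Also, $|\mathbf f_t^\top\mathbf w-\mu_t^\epsilon|\le\epsilon+o(1)$ as $t\to\infty$, where the last term does not depend on $T$. By the ergodic theorem, the upper limit of (16) divided by $T$ is at most $(\sigma+2\epsilon)^2$. Hence

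$$
\sum_{t=1}^T\frac{e_t^2}{1+d_t}\le T\sigma^2+o(T),\qquad \sum_{t=1}^Te_t^2=O(T).\tag{17}
$$

In part (ii), we give the additional candidates weight zero in this argument.

*Step 2: $\sum_td_t=o(T)$.* In part (ii) this is immediate, since $d_t=O(1/\lambda_T)$ uniformly in $t$. In part (i), let $\Phi$ be the $T\times K$ matrix with rows $\phi_t^\top$. Since $\det A_t=(1+d_t)\det A_{t-1}$,

$$
\sum_{t=1}^T\log(1+d_t)=\log\det(I+\Phi^\top\Phi).
$$

By separability and Lemma A.1, there are finitely many disjoint Borel sets of configurations, say $J$, with two properties. Within each set, all forecasts are uniformly within $\epsilon$ of those of one representative. Outside their union, the integral of $B^2$ is below $\epsilon^2$.

Replace each column of $\Phi$ by that of its representative, or by zero if it has none. The new matrix has rank at most $J$. For large $T$, its squared Frobenius distance from $\Phi$ is at most $2\epsilon^2T/\lambda$. This also bounds the sum of the squared singular values of $\Phi$ beyond the $J$ largest. Each squared singular value is at most $TD$, so

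$$
\sum_{t=1}^T\log(1+d_t)\le J\log(1+TD)+2\epsilon^2T/\lambda .
$$

The claim follows because $d_t\le D$, $\inf_T\lambda_T>0$ and $\epsilon$ is arbitrary.

*Step 3: the delay.* The published forecast is $\phi_t^\top\mathbf b_{t-h}$. Put

$$
r_t=\mu_t-\hat\pi_{t+h|t},\qquad \Delta_t=\phi_t^\top(\mathbf b_{t-1}-\mathbf b_{t-h}),
$$

so that $e_t=\varepsilon_t+r_t-\Delta_t$. We have $\mathbf b_s-\mathbf b_{s-1}=A_{s-1}^{-1}\phi_se_s/(1+d_s)$ and $\|A_{s-1}^{-1}\phi_s\|_2^2\le d_s$. Therefore

$$
\Delta_t^2\le hD\sum_{t-h<s<t}d_se_s^2 .\tag{18}
$$

Together with (17), this gives $\sum_tr_t^2=O(T)$.

For $\tau\in(0,1)$, let $\mathcal I$ be the set of dates $t\le T$ such that $d_s\le\tau$ for $t-h<s\le t$. By Step 2, its complement has $o(T)$ elements. The ergodic theorem, applied to $\varepsilon_t^2\mathbf 1\{|\varepsilon_t|>R\}$ for large $R$, then gives

$$
\sum_{t\notin\mathcal I}\varepsilon_t^2=o(T).\tag{19}
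$$

*Step 4: $\sum_{t\in\mathcal I}\varepsilon_tr_t=o(T)$.* Condition on the draws and any other randomization. Then $\tilde r_t=r_t\mathbf 1\{t\in\mathcal I\}$ is $\mathcal D_t$-measurable. Let $\varepsilon_t^R$ be $\pi_{t+h}\mathbf 1\{|\pi_{t+h}|\le R\}$ minus its conditional mean given $\mathcal D_t$.

Along each residue class modulo $h$, the $\varepsilon_t^R$ are martingale differences with conditional range at most $2R$. By Hoeffding's lemma, summing over the dates $t\le T$ in one class,

$$
\mathbb E\exp\Big(\pm\frac1{\sqrt T}\sum\varepsilon_t^R\tilde r_t-\frac{R^2}{2T}\sum\tilde r_t^2\Big)\le1 .
$$

The exponent exceeds $2\log T$ with probability at most $T^{-2}$. By the Borel–Cantelli lemma, for all large $T$,

$$
\Big|\sum_{t=1}^T\varepsilon_t^R\tilde r_t\Big|\le\frac{R^2}{2\sqrt T}\sum_{t=1}^Tr_t^2+2h\sqrt T\log T=o(T).
$$

By the Cauchy–Schwarz inequality and the ergodic theorem, the upper limit of $T^{-1}|\sum_t(\varepsilon_t-\varepsilon_t^R)\tilde r_t|$ is at most a constant times $\mathbb E[\pi_t^2\mathbf 1\{|\pi_t|>R\}]^{1/2}$. Letting $R\to\infty$ proves the claim.

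*Step 5: conclusion.* Below, $C$ does not depend on $\tau$ or $T$. By (17) and (18), $\sum_{t\in\mathcal I}\Delta_t^2\le C\tau T$. The Cauchy–Schwarz inequality, (19) and Step 4 give

$$
\sum_{t\in\mathcal I}\frac{e_t^2}{1+d_t}\ \ge\ \sum_{t\in\mathcal I}(\varepsilon_t+r_t)^2-C\sqrt\tau\,T\ =\ T\sigma^2+\sum_{t\in\mathcal I}r_t^2-C\sqrt\tau\,T+o(T).
$$

Comparing this with (17) yields

$$
\sum_{t\in\mathcal I}r_t^2+\frac1{1+D}\sum_{t\notin\mathcal I}e_t^2\le C\sqrt\tau\,T+o(T).\tag{20}
$$

Any date $s$ with $d_s>\tau$ lies outside $\mathcal I$. So (17), (18) and (20) give $\sum_{t\le T}\Delta_t^2\le C\sqrt\tau\,T+o(T)$. Outside $\mathcal I$ we use $r_t^2\le3(e_t^2+\varepsilon_t^2+\Delta_t^2)$, together with (19) and (20). Altogether,

$$
\sum_{t=1}^Tr_t^2\le C\sqrt\tau\,T+o(T).
$$

Letting $\tau\to0$ proves the first limit in (4). The second follows from $\pi_{t+h}-\hat\pi_{t+h|t}=\varepsilon_t+r_t$ and the ergodic theorem. □

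### B.2 Proof of Corollary 3.2

*Proof.* An ergodic process and an independent i.i.d. sequence are jointly ergodic. Since $\zeta_t$ has a continuous distribution, the enlarged series satisfies Assumption 3.1. The conditional mean of $\tilde\pi_{t+h}$ given the enlarged past is $\mu_t$. Theorem 3.2 gives the first limit in (4), which implies the second for the original target. □

## C Limits of simpler ensembles

### C.1 Proof of Proposition 3.1 (i)

The obstruction is a polynomial identity for matrices, an elementary relative of the theorem of Amitsur and Levitzki (1950). Cirone et al. (2024) describe a related limitation of diagonal linear recurrences.

*Proof.* Let $M=(n+1)^2+5$. Divide time into blocks with positions $0,1,\dots,M$, with a uniformly random phase. At position $0$, set $z_t=0$. At positions $1,\dots,M$, let $z_t$ run through a uniformly random permutation of $\{1,\dots,M\}$, drawn independently for each block.

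Let $\nu_t$ be independent $N(0,s^2)$ noise. At position $0$, let $\pi_t$ be $\nu_t$ plus the sign of the preceding block's permutation. Elsewhere let $\pi_t=\nu_t$. The series $\xi_t=(\pi_t,z_t)$ satisfies Assumption 3.1. The conditional mean $\mu_t$ is the sign $\varsigma$ of the current permutation at position $M$, and zero elsewhere. Thus $\mathbb E[\mu_t^2]=1/(M+1)$ and $\sigma^2=s^2$, and we take $s^2=\epsilon/(M+1)$.

Condition on the phase, and label the dates of one block $0,\dots,M$. Write $\bar a_i=\bar a(x_i)$ and $J_i=\gamma I-\alpha\bar a_i\bar a_i^\top$. The limit filter satisfies $\theta_{i+1}=J_i\theta_i+\alpha\bar a_i\pi_{i+1}$. It is square-integrable because the $J_i$ are uniform contractions. Hence

$$
f_M^{\mathrm s}=\bar a_M^\top\,J_{M-1}\cdots J_4\,(J_3\theta_3)+\alpha\sum_{i=3}^{M-1}\bar a_M^\top J_{M-1}\cdots J_{i+1}\,\bar a_i\,\pi_{i+1}.
$$

Exchanging $z_1$ and $z_2$ reverses $\varsigma$ and leaves the second term unchanged. That term is therefore orthogonal to $\varsigma$.

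For the first term, permute the pairs $(z_i,\nu_i)$ with $4\le i\le M-1$. This preserves the joint law, leaves $\bar a_M$ and $J_3\theta_3$ unchanged, and multiplies $\varsigma$ by the sign of the permutation. Averaging over all such permutations $\varpi$ produces the factor

$$
\sum_\varpi\operatorname{sign}(\varpi)\,J_{\varpi(M-1)}\cdots J_{\varpi(4)} .
$$

This is an alternating multilinear function of $(n+1)^2+1$ matrices from a space of dimension at most $(n+1)^2$. It is therefore zero. We conclude that $\mathbb E[f_t^{\mathrm s}\pi_{t+1}]=\mathbb E[f_t^{\mathrm s}\mu_t]=0$. □

### C.2 Proof of Proposition 3.1 (ii)

*Proof. Step 1: the process.* For $z=(s,w)$ and $z'=(s',w')$ in $\{-1,1\}\times\{0,1\}^b$, put $H(z,z')=ss'(-1)^{w^\top w'}$. Let all $z_t$ and $z_t'$ be independent and uniform, and let $\nu_t$ be independent $N(0,\epsilon)$ noise. Define

$$
\pi_{t+1}=H(z_t,z_{t-1}')+\nu_{t+1},\qquad \xi_t=(\pi_t,z_t,z_t').
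$$

Assumption 3.1 holds, $\mu_t=H(z_t,z'_{t-1})$ and $\mathbb E[\pi_t^2]\le2$.

The $2^b$ functions $H(\cdot,(1,w'))$ are orthonormal. For independent uniform $z,z'$ and vector-valued functions $A,A'$ of any dimension, the Bessel and Cauchy–Schwarz inequalities give

$$
\big|\mathbb E[H(z,z')\,A(z)^\top A'(z')]\big|\le2^{-b/2}\big(\mathbb E\|A(z)\|_2^2\;\mathbb E\|A'(z')\|_2^2\big)^{1/2}.\tag{21}
$$

This is a form of Lindsey's lemma; see Chor and Goldreich (1988).

*Step 2: an energy bound.* The argument is standard for least mean squares filters (Hassibi et al., 1996). Let $e_t$ be the error in the update (1) along the limit path, and let $\psi_t=\psi_\delta(e_t)$. Then

$$
\|\theta_t\|_2^2\le\gamma^2\|\theta_{t-1}\|_2^2+2\alpha\gamma\,\psi_t(\pi_t-e_t)+\alpha^2V^2\psi_t^2 .
$$

Take expectations, and use stationarity, $\psi_te_t\ge\psi_t^2$ and $\alpha V^2\le\gamma$. This gives $\mathbb E[\psi_t^2]\le2\,\mathbb E[\psi_t\pi_t]$, and hence $\mathbb E[\psi_t^2]\le8$.

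*Step 3: the correlation.* The forecast is

$$
f_t^{\mathrm s}=\gamma\,\bar a(x_t)^\top\theta_{t-1}+\alpha\,\bar a(x_t)^\top\bar a(x_{t-1})\,\psi_t .
$$

Condition on all the underlying independent variables except $z_t$ and $z_{t-1}'$. Then $\theta_{t-1}$ and $\pi_t$ are fixed. The vector $\bar a(x_t)$ depends only on $z_t$, and $\bar a(x_{t-1})\psi_t$ depends only on $z'_{t-1}$.

The first term is orthogonal to $\mu_t$, since $H$ has mean zero in its second argument. Applying (21) to the second term gives

$$
|\mathbb E[\mu_tf_t^{\mathrm s}]|\le2^{-b/2}\alpha V^2\sqrt8\le2^{(3-b)/2}.
$$

Choose $b$ so that this is at most $\epsilon/2$. Every convex combination then satisfies $\mathbb E[(\mu_t-\bar f_t)^2]\ge1-2\,\mathbb E[\mu_t\bar f_t]\ge1-\epsilon$. □

### C.3 Proof of Proposition 3.1 (iii)

*Proof.* We use an invariant set of the kind studied by Chen et al. (2023). Suppose that all parameters except the output bias are zero. The gradients of the output weights vanish because $\tanh(0)=0$. The gradients of the hidden parameters vanish because the output weights are zero. Starting from $\theta_0=0$, these parameters and their Adam moments therefore stay at zero.

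The resulting forecast $f_t$ equals the output bias, which is a function of $\pi_1,\dots,\pi_t$. By assumption, $f_t-f_t^{\mathrm s}\to0$ almost surely. By stationarity, $f_0^{\mathrm s}$ is then a limit in probability of functions of $\{\pi_s\}_{s\le0}$, so it is almost surely equal to such a function. □
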